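# Decentralized Coded Caching for Files and Caches with Arbitrary Sizes: Worst-case Load within a Factor of 2.01 and Average Load within a Factor of 42

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing guarantees for decentralized coded caching with arbitrary file sizes and cache sizes compare a solution only with the best member of a restricted class of schemes. In this paper, we obtain guarantees relative to the information-theoretic optimum, for an error-free shared link and in the limit of large files. We first describe a class of layered decentralized schemes with uncoded placement. Then, given the number of active users of each cache size, we choose the layers by a linear program that is solvable in polynomial time. The resulting worst-case load is at most 2.01 times the minimum over all schemes with the same cache sizes, including centralized schemes with coded placement. When the requests are independent and follow a common, arbitrary file popularity, a second program gives an average load at most 42 times the minimum. If the numbers of active users are known only up to constant factors, both gaps remain constant. The proofs rest on two new converse bounds.

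## I. Introduction

In coded caching [1], a server first fills the caches of $K$ users from a library of $N$ files and later serves their requests by multicasting over a shared link. In decentralized coded caching [2], the caches are filled independently of each other. The minimum load is unknown in general, so a scheme is usually judged by its multiplicative gap to a converse bound.

For equal file sizes and equal cache sizes, this gap is small. In [5], Wang *et al.* obtain a gap of 2.315 for the worst-case load. In [4], Yu *et al.* show that the decentralized scheme of [3] has a gap of at most 2.00884.

Weaker results are known when one system parameter is heterogeneous. In [6], Wang *et al.* obtain a gap of 12 for arbitrary cache sizes, equal file sizes and $K\le N$. Layered schemes for unequal caches are studied in [7], [8]. In [9], Zhang *et al.* obtain a gap of order $\log K$ for arbitrary file sizes and equal cache sizes. This is reduced to a constant in [10] under a condition on the total cache size. In [11], a constant gap is proved for the average load under an arbitrary popularity, with equal file sizes and equal cache sizes. For several heterogeneous parameters, [12] and [13] optimize over uncoded placements, and [14] solves the case $N=K=2$.

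The general scenario, with arbitrary file sizes and cache sizes, is studied by Wang, Cui, Jin, Zou, Li and Xiong [15]. They optimize one caching probability per file and cache size, after smoothing the load with a parameter $c\ge1$. Their Theorem 1 states that a global optimum of the smoothed problem exceeds the best worst-case load *in their class* by at most
$$\frac1c\Big(\sum_{i=1}^K\binom Ki\ln i+K\ln N\Big).$$
Their Theorem 2 is the analogue for the average load. The smoothed problems are nonconvex and sum over all $N^K$ request vectors. Moreover, the class can be far from optimal: with one file and empty caches, it sends the file $K$ times. To our knowledge, no constant gap has been published for the general scenario.

In this paper, we replace these guarantees by constant gaps to the true optimum. Our contributions are as follows.

- We give a decentralized scheme whose worst-case load is within a factor of 2.01 of the optimum, for all file sizes and cache sizes (Theorem 1). This nearly equals the constant that [4] obtains for equal sizes.
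- We give a decentralized scheme whose average load is within a factor of 42 of the optimum, for all file sizes, cache sizes and common popularity distributions (Theorem 2).
- We derive two converse bounds that apply to any placement (Lemmas 3 and 4).

Both theorems are for large files, and neither enlarges any cache. The caching parameters are computed in polynomial time from the number of active users of each cache size. Corollary 1 covers inexact knowledge of these numbers. Our loads are in particular within the same factors of the best loads in the class of [15], but we do not claim that they are smaller on every instance.

Several ingredients come from earlier work. Each layer uses the delivery procedure of [3], and layering by file size or cache size appears in [7]–[10]. Both converse proofs start from the sequential decoding inequality of [4], [5], and Lemma 3 extends [4, Theorem 2]. In place of the symmetry among users exploited in [4], we use the weighted Han inequality of Yeung and Zhang [16] (see also [17]), which we realize on nested sets by Tillé's sampling procedure [18]. Lemma 4 uses the multilinear extension of a submodular function [19].

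## II. Problem Setting

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A server is connected by an error-free shared link to the active users $\mathcal K=[K]$. It holds independent, uniformly distributed files $W_n$, $n\in\mathcal N=[N]$. File $n$ has $\lfloor V_nF\rfloor$ bits, where $V_n>0$ and $F\to\infty$.

User $k$ has cache size $M_k\ge0$. The distinct cache sizes are $\overline M_1,\dots,\overline M_T$. A user with cache size $\overline M_t$ has *type* $t$, and there are $K_t\ge1$ active users of this type.

In the placement phase, user $k$ stores an arbitrary function $Z_k$ of the files, of at most $M_kF$ bits. In the delivery phase, the requests $\mathbf d\in\mathcal N^K$ are revealed, and the server sends a message $Y_{\mathbf d}$ of at most $R_{\mathbf d}F+o(F)$ bits. For every $\mathbf d$, user $k$ must recover $W_{d_k}$ from $(Y_{\mathbf d},Z_k,\mathbf d)$ with vanishing error probability. Common randomness independent of the files and requests is allowed.

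The minimum worst-case load and minimum average load are
$$R^*_{\rm wst}=\inf\max_{\mathbf d}R_{\mathbf d},\qquad R^*_{\rm avg}=\inf\mathbb E[R_{\mathbf d}],$$
where the infima are over all schemes. In the expectation, the requests are independent with a common distribution $\mathbf p=(p_n)_{n\in\mathcal N}$.

## III. Layer-based Decentralized Coded Caching

In this section, we describe the class of schemes and bound their loads. Define
$$\rho_j(q)=\sum_{i=1}^j(1-q)^i,\qquad \mathcal Q=\{0\}\cup\Big\{\frac{3000}{j}:j=3000,3001,\dots,3000N\Big\}.$$
Thus $\rho_j(0)=j$, and $\rho_j(1/x)=(x-1)\big(1-(1-1/x)^j\big)$ for $x\ge1$. The grid $\mathcal Q$ serves only to keep the optimization finite.

A *layer* $g$ consists of a nonempty set of files $\mathcal A$, a set of types $\mathcal S\subseteq[T]$, a fraction $q\in\mathcal Q$, and a set $\mathcal F_t\subseteq\mathcal A$ for each $t\notin\mathcal S$. The caching parameter $\mathbf z$ assigns a width $z_g\ge0$ to each layer. Layer $g$ holds a segment of size $z_g$ of every file in its set $\mathcal A=\mathcal A_g$. Different layers hold disjoint segments, and files are zero-padded if necessary.

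> **Algorithm 1** (run separately on each layer)
>
> *Placement procedure*
> 1. Each user whose type is in $\mathcal S$ independently caches a uniformly random fraction $q$ of each segment.
> 2. Each user of type $t\notin\mathcal S$ caches the whole segments of the files in $\mathcal F_t$.
>
> *Delivery procedure*
> 1. The users whose types are in $\mathcal S$ and whose requests are in $\mathcal A$ are served by the decentralized delivery of [3].
> 2. Each user of type $t\notin\mathcal S$ whose request is in $\mathcal A\setminus\mathcal F_t$ is sent its segment uncoded.

Per unit width, a user of type $t$ stores $m_t(g)=q|\mathcal A|$ if $t\in\mathcal S$, and $m_t(g)=|\mathcal F_t|$ otherwise. Hence we require
$$\sum_{g:\,n\in\mathcal A_g}z_g\ge V_n\quad(n\in\mathcal N),\qquad \sum_g m_t(g)z_g\le\overline M_t\quad(t\in[T]).\tag{1}$$

If the users in the first delivery step make $j$ distinct requests, the procedure of [3] has load $\rho_j(q)$ per unit width. Indeed, it picks one leader per requested file and sends the XOR of [2] only for the user sets containing a leader. The sets whose first leader is the $i$th one contribute $(1-q)^i$, and the omitted XORs can be computed from those sent [3, Lemma 1].

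Therefore, the worst-case and average loads of Algorithm 1 are at most $\sum_g r_{\rm wst}(g)z_g$ and $\sum_g r_{\rm avg}(g)z_g$, where
$$r_{\rm wst}(g)=\rho_{|\mathcal A|}(q)+\sum_{t\notin\mathcal S:\,\mathcal F_t\ne\mathcal A}K_t,\qquad r_{\rm avg}(g)=\rho_{|\mathcal A|}(q)+\sum_{t\notin\mathcal S}K_t\sum_{n\in\mathcal A\setminus\mathcal F_t}p_n.\tag{2}$$

## IV. Worst-case Load Minimization

### A. Problem Formulation

**Problem 1 (Layer Optimization for Worst-case Load).**
$$R^\dagger_{\rm wst}=\min_{\mathbf z\succeq\mathbf 0}\ \sum_g r_{\rm wst}(g)z_g\quad\text{s.t. (1)}.$$

This linear program has exponentially many variables, but only $N+T$ constraints.

### B. Solution

We solve Problem 1 through its dual, which assigns a weight $w_n$ to each file and a memory price $\lambda_k$ to each user. Let
$$D(\mathbf w,\boldsymbol\lambda)=\sum_{n\in\mathcal N}w_nV_n-\sum_{k\in\mathcal K}\lambda_kM_k.$$

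**Lemma 1 (Dual of Problem 1).** $R^\dagger_{\rm wst}$ is the maximum of $D(\mathbf w,\boldsymbol\lambda)$ over $\mathbf w,\boldsymbol\lambda\succeq\mathbf 0$, with equal prices within each type, subject to
$$\sum_{n\in\mathcal A}w_n\le\rho_{|\mathcal A|}(q)+\sum_{k}\min\{q|\mathcal A|\lambda_k,\,1\},\qquad\mathcal A\subseteq\mathcal N,\ q\in\mathcal Q.\tag{3}$$
For rational data, an optimal solution of Problem 1 with at most $N+T$ layers of positive width can be found in polynomial time.

*Proof:* See Appendix A.

**Theorem 1 (Worst-case Load Gap).** For all $N$, $K$, file sizes and cache sizes,
$$R^*_{\rm wst}\le R^\dagger_{\rm wst}\le2.01\,R^*_{\rm wst}.$$

*Proof:* See Appendix B.

## V. Average Load Minimization

### A. Problem Formulation

**Problem 2 (Layer Optimization for Average Load).**
$$R^\dagger_{\rm avg}=\min_{\mathbf z\succeq\mathbf 0}\ \sum_g r_{\rm avg}(g)z_g\quad\text{s.t. (1)}.$$

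### B. Solution

**Lemma 2 (Dual of Problem 2).** Lemma 1 holds for Problem 2, with (3) replaced by
$$\sum_{n\in\mathcal A}w_n\le\rho_{|\mathcal A|}(q)+\sum_k\min\Big\{q|\mathcal A|\lambda_k,\ \sum_{n\in\mathcal A}\min\{p_n,\lambda_k\}\Big\},\qquad\mathcal A\subseteq\mathcal N,\ q\in\mathcal Q.\tag{4}$$

*Proof:* See Appendix A.

**Theorem 2 (Average Load Gap).** For all $N$, $K$, file sizes, cache sizes and popularity distributions $\mathbf p$,
$$R^*_{\rm avg}\le R^\dagger_{\rm avg}\le\tfrac{125}{3}R^*_{\rm avg}\le42\,R^*_{\rm avg}.$$

*Proof:* See Appendix C.

The numbers of active users may be unknown during placement. As in [15], one then optimizes with a substitute, and the resulting loss is easily bounded.

**Corollary 1 (Inexact Numbers of Active Users).** Suppose Problem 1 (respectively, Problem 2) is solved with estimates $\widehat K_t$ such that $\widehat K_t/\kappa_1\le K_t\le\kappa_2\widehat K_t$ for all $t$, where $\kappa_1,\kappa_2\ge1$. Then the load is at most $2.01\kappa_1\kappa_2R^*_{\rm wst}$ (respectively, $42\kappa_1\kappa_2R^*_{\rm avg}$).

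*Proof:* The constraints (1) do not involve the $K_t$. By (2), at every $\mathbf z$ the true objective lies between $1/\kappa_1$ and $\kappa_2$ times the estimated one. Now apply Theorems 1 and 2. ∎

## VI. Converse Bound

In this section, we state the two converse bounds behind Theorems 1 and 2. Both apply to coded as well as uncoded placement.

Given prices $\boldsymbol\lambda\succ\mathbf 0$ and $s\in[K]$, let $\theta_s$ be the largest solution of
$$\sum_k\min\{1,\lambda_k/\theta_s\}=s.\tag{5}$$
Then $\sum_k\lambda_k=\theta_1>\dots>\theta_K>0$. Define
$$\tau(a)=\int_0^a\max\{1,1/\theta_{\lceil u\rceil}\}\,du,\qquad a_n=\max\{a\in[0,K]:\tau(a)\le n\},\quad n=0,\dots,N.\tag{6}$$

**Lemma 3 (Converse Bound on Worst-case Load).** For every $\boldsymbol\lambda\succ\mathbf 0$ and every labeling of the files,
$$R^*_{\rm wst}\ge\sum_{n}(a_n-a_{n-1})V_n-\sum_k\lambda_kM_k.$$

*Proof:* See Appendix D.

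With equal file sizes, cache sizes and prices, Lemma 3 gives the bound of [4, Theorem 2].

**Lemma 4 (Converse Bound on Average Load).** Suppose $\boldsymbol\lambda\succ\mathbf 0$ and $\mathbf w\in[0,1]^N$ satisfy
$$\sum_{n\in\mathcal A}\Big(w_n-\sum_{k\notin\mathcal U}\min\{p_n,\lambda_k\}\Big)\le i-1+\frac{|\mathcal A|}{i}\sum_{k\in\mathcal U}\lambda_k\tag{7}$$
for all $\mathcal A\subseteq\mathcal N$, $\mathcal U\subseteq\mathcal K$ and integers $i\ge1$. Then $R^*_{\rm avg}\ge\frac3{125}D(\mathbf w,\boldsymbol\lambda)$.

*Proof:* See Appendix E.

## VII. Numerical Example

Let $(V_1,V_2,V_3)=(4,2,2)$ and $(M_1,M_2)=(1,3)$. The converse bound of [15, Lemma 3] equals 3. With $\boldsymbol\lambda=(\frac12,\frac12)$, we have $(\theta_1,\theta_2)=(1,\frac12)$ and $(a_1,a_2,a_3)=(1,\frac32,2)$. Hence our Lemma 3 gives $R^*_{\rm wst}\ge4$.

For achievability, take two layers on $\{1\}$ of width 1, one fully cached by both users and one uncached. Add two layers on $\{1,2,3\}$: one of width $\frac23$ fully cached by user 2, and one of width $\frac43$ uncached. The load is at most $0+1+\frac23+\frac83$. Thus $4\le R^*_{\rm wst}\le R^\dagger_{\rm wst}\le\frac{13}3$.

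## VIII. Conclusion

We showed that, for large files and known numbers of active users, layered decentralized uncoded placement is order-optimal under arbitrary file sizes and cache sizes. The gap is at most 2.01 for the worst-case load, and at most 42 for the average load under any common popularity. We do not claim that either constant is tight. It remains open whether the second can be brought close to the first.

## Appendix A: Proof of Lemmas 1 and 2

Both programs are feasible (use layers with $q=0$ and $\mathcal S=[T]$) and bounded below, so strong duality holds. In (1), give the constraint of file $n$ the multiplier $w_n$, and that of type $t$ the multiplier $K_t\bar\lambda_t$. Put $\lambda_k=\bar\lambda_t$ for the users of type $t$. The dual objective is $D(\mathbf w,\boldsymbol\lambda)$, and the dual constraints are
$$\sum_{n\in\mathcal A_g}w_n\le r(g)+\sum_tK_t\bar\lambda_tm_t(g)\quad\text{for all }g,$$
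with $r=r_{\rm wst}$ or $r=r_{\rm avg}$. For fixed $(\mathcal A,q)$, minimizing the right side separately for each type gives (3) or (4).

A violated constraint can be found in polynomial time. For (3), enumerate $q$ and $|\mathcal A|$, and take the files with the largest weights. For (4), a type with $\bar\lambda_t>0$ is best placed in $\mathcal S$ when $q|\mathcal A|\le\sum_{n\in\mathcal A}\min\{p_n/\bar\lambda_t,1\}$. So $\mathcal S$ may be taken to consist of the types with the smallest prices, which leaves $T+1$ choices. Enumerate $\mathcal S$, $q$ and $|\mathcal A|$, and take the files with the largest values of $w_n-\sum_{t\notin\mathcal S}K_t\min\{p_n,\bar\lambda_t\}$.

All coefficients have polynomial bit length. Hence the ellipsoid method solves the dual in polynomial time and produces polynomially many constraints that determine its value [20, Ch. 6]. A basic optimal solution of the primal restricted to the corresponding layers has at most $N+T$ positive widths. ∎

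## Appendix B: Proof of Theorem 1

The first inequality follows from Section III. Let $C=2.01$. We show below that, for every $\boldsymbol\lambda\succ\mathbf 0$ and $n\in\mathcal N$, some $q\in\mathcal Q$ satisfies
$$\rho_n(q)+\sum_k\min\{Cqn\lambda_k,1\}\le Ca_n.\tag{8}$$

First, we deduce the theorem from (8). Label the files so that $V_1\ge\dots\ge V_N$, and put $V_{N+1}=0$. Let $(\mathbf w,\boldsymbol\lambda^\dagger)$ be optimal in Lemma 1, and let $\lambda_k=(\lambda_k^\dagger+\varepsilon)/C$ with $\varepsilon>0$. By (3) and (8), $w_1+\dots+w_n\le Ca_n$ for all $n$. Summation by parts and Lemma 3 give
$$\sum_nw_nV_n\le C\sum_n(V_n-V_{n+1})a_n=C\sum_n(a_n-a_{n-1})V_n\le CR^*_{\rm wst}+\sum_k(\lambda_k^\dagger+\varepsilon)M_k.$$
Letting $\varepsilon\to0$ yields $R^\dagger_{\rm wst}\le CR^*_{\rm wst}$.

Next, we prove (8). Write $a=a_n>0$ and $s=\lceil a\rceil$.

**Step 1: Simple cases.** If $n\le Ca$, take $q=0$. If $a=K$, take $q=1$. So assume $n>Ca$ and $a<K$. Then $\tau(a)=n>a$, which forces $\theta_s<1$. If $s=1$, then $a=n\sum_k\lambda_k$, and $q=1$ works. From now on, $s\ge2$.

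**Step 2: Choice of $q$.** Put
$$L=s\theta_s<s,\qquad b=2a-s+1>s-1,\qquad E=2\sum_{r=1}^{s-1}(L-r)^+.$$
By (5), $r\theta_r=\sum_k\min\{\theta_r,\lambda_k\}$ is nonincreasing in $r$. Hence $1/\theta_r\le r/L$ for $r\le s$, and
$$2nL=2L\tau(a)\le2\int_0^a\max\{L,\lceil u\rceil\}\,du=sb+E.\tag{9}$$
Since $(L-r)^+\le L(1-r/s)$ for $r\le s$, we also have $E\le L(s-1)$.

Let $x=\frac C2(b+E/s)$. Then
$$s-1<x\le\tfrac C2(b+s-1)=Ca<n,\qquad x\ge CnL/s=Cn\theta_s.\tag{10}$$
Round $x$ up to a multiple $x'$ of $1/3000$, and take $q=1/x'\in\mathcal Q$. Since $Cqn\le1/\theta_s$, the sum over $k$ in (8) is at most $s$ by (5).

The function $G(x)=(x-1)(1-1/x)^n$ is increasing on $[1,\infty)$, so $\rho_n(q)\le x-1-G(x)+\frac1{3000}$. Thus the left side of (8) minus $Ca$ is at most
$$\frac{CE}{2s}-G(x)-\frac{s-1}{200}+\frac1{3000}.$$
As $\frac1{200}-\frac1{216}=\frac1{2700}$, it suffices to show
$$\frac{CE}{2s}-G(x)\le\frac{s-1}{216}.\tag{11}$$
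If $L\le1$, then $E=0$ and (11) holds. Assume $L>1$.

**Step 3: Reduction to one variable.** With $j=\lfloor L\rfloor$, we have $E=j(2L-1-j)\le(L-\frac12)^2$. From $n>2a$, (9) and $E\le L(s-1)$, we get $2a(2L-s)<(L-s)(s-1)<0$. Hence $L<s/2$.

Let $m=\min\{x,s\}>1$. We claim that
$$1-\frac1{2L}\le\frac{m-1}{s}.\tag{12}$$
For $m=s$, this follows from $L<s/2$. Otherwise $m=x\in(s-1,s)$, so $x(s+1-x)\le2s-1$. The integer $n$ exceeds $2a>2s-2$, so (10) gives
$$\frac1{2L}\ge\frac n{sx}\ge\frac{2s-1}{sx}\ge\frac{s+1-x}{s},$$
which is (12).

Put $v=\frac{s}{CL}\sqrt{\frac m{m-1}}$, so that $v>2/C>0.99$. By (12) and $m\le s$,
$$\frac{CE}{2s}\le\frac{CL^2(m-1)^2}{2s^3}\le\frac{m-1}{2Cv^2}\le\frac{m-1}{4v^2}.$$
The logarithmic mean is at least the geometric mean, so $x\ln\frac x{x-1}\le\sqrt{\frac x{x-1}}\le\sqrt{\frac m{m-1}}$. Together with $n\le sx/(CL)$, this gives $G(x)\ge(m-1)e^{-v}$. So the left side of (11) is at most $(m-1)\varphi(v)$, where
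$$\varphi(v)=\frac1{4v^2}-e^{-v}.$$

**Step 4: $\varphi(v)\le1/216$ for $v\ge0.99$.** On $[0.99,2]$, the function $4v^2e^{-v}$ is increasing and exceeds 1, so $\varphi<0$. The function $2v^3e^{-v}$ is log-concave and exceeds 1 at $v=2$ and $v=6$, so $\varphi'>0$ on $[2,6]$. Since $\varphi(v)\to0$ as $v\to\infty$, a positive supremum is attained at a critical point $v>6$. There $e^{-v}=1/(2v^3)$, and
$$\varphi(v)=\frac{v-2}{4v^3}<\frac1{216}.$$
This proves (11), and hence Theorem 1. ∎

## Appendix C: Proof of Theorem 2

The first inequality follows from Section III. Let $(\mathbf w,\boldsymbol\lambda)$ be optimal in Lemma 2. Add $\varepsilon>0$ to every price, which preserves (4).

Taking $q=0$ and $|\mathcal A|=1$ in (4) gives $w_n\le1$. Hence (7) holds for $i>N$. For $i\le N$, (7) follows from (4) with $q=1/i\in\mathcal Q$, because $\rho_{|\mathcal A|}(1/i)\le i-1$. Apply Lemma 4 and let $\varepsilon\to0$. ∎

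## Appendix D: Proof of Lemma 3

**Step 1: Sequential decoding.** Fix a scheme. Condition all entropies on the common randomness, divide them by $F$, and pass to a subsequence along which they all converge. The limits, still denoted by $H$, obey the Shannon inequalities. The files are independent with $H(W_n)=V_n$. Moreover, $H(Z_k)\le M_k$, $H(Y_{\mathbf d})\le R_{\mathbf d}$, and $H(W_{d_k}|Y_{\mathbf d},Z_k)=0$ by Fano's inequality.

For $\mathcal U\subseteq\mathcal K$, put $h_n(\mathcal U)=H(W_n|Z_{\mathcal U},W_{[n-1]})$. For every $\mathbf d$ and all $\mathcal V_1\subseteq\dots\subseteq\mathcal V_N\subseteq\mathcal K$,
$$R_{\mathbf d}\ge\sum_{n:\ d_k=n\text{ for some }k\in\mathcal V_n}h_n(\mathcal V_n).\tag{13}$$
This is a form of [4, Lemma 2]. To verify it, let $e_0=H(Y_{\mathbf d})$ and $e_n=H(Y_{\mathbf d}|Z_{\mathcal V_n},W_{[n]})$. Then $e_{n-1}-e_n\ge I(Y_{\mathbf d};W_n|Z_{\mathcal V_n},W_{[n-1]})$. The right side is nonnegative, and it equals $h_n(\mathcal V_n)$ if a user in $\mathcal V_n$ requests file $n$. Summing over $n$ gives (13).

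**Step 2: A random order of the users.** Let $\pi_k(s)=\min\{1,\lambda_k/\theta_s\}$. Following [18], we construct random sets $\mathcal U_1\subset\dots\subset\mathcal U_K=\mathcal K$ with $|\mathcal U_s|=s$ and $\Pr[k\in\mathcal U_s]=\pi_k(s)$. Given $\mathcal U_{s+1}$, delete exactly one member, choosing $k$ with probability $1-\pi_k(s)/\pi_k(s+1)$.

We check that these probabilities sum to one. Let $\mathcal B=\{k:\pi_k(s+1)=1\}$, which is contained in $\mathcal U_{s+1}$ by induction. For $k\notin\mathcal B$, we have $\pi_k(s)/\pi_k(s+1)=\theta_{s+1}/\theta_s$. Also $\sum_{k\notin\mathcal B}\pi_k(s+1)=s+1-|\mathcal B|$. Hence
$$\sum_{k\in\mathcal U_{s+1}}\frac{\pi_k(s)}{\pi_k(s+1)}=\sum_{k\in\mathcal B}\pi_k(s)+\frac{\theta_{s+1}}{\theta_s}(s+1-|\mathcal B|)=\sum_k\pi_k(s)=s,$$
as required. The stated marginals follow by induction.

Define $P_n(s)=\theta_s\,\mathbb E[H(Z_{\mathcal U_s}|W_{[n]})]$, where the expectation is over the sets. By the chain rule,
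$$H(Z_{\mathcal U_s}|W_{[n]})\ge\sum_{k\in\mathcal U_s}H(Z_k|Z_{\mathcal U_{s+1}\cap[k-1]},W_{[n]}).$$
Given $\mathcal U_{s+1}$, each member survives with probability at least $\theta_{s+1}/\theta_s$. Taking expectations gives the weighted Han inequality
$$P_n(s)\ge P_n(s+1).\tag{14}$$
In addition, $P_0(1)=\sum_k\lambda_kH(Z_k)\le\sum_k\lambda_kM_k$.

**Step 3: Random requests.** Let $x_{s,n}$ be the length of $(s-1,s]\cap(a_{n-1},a_n]$. By (6), $\tau(a_n)-\tau(a_{n-1})\le1$. Therefore
$$\sum_sx_{s,n}=a_n-a_{n-1}\le1,\qquad\sum_s\frac{x_{s,n}}{\theta_s}\le1.\tag{15}$$

Draw $\xi$ uniformly from $(0,1]$, independently of the sets, and put $\mathcal U_0=\emptyset$. If $s-1+\xi\in(a_{n-1},a_n]$, let the user in $\mathcal U_s\setminus\mathcal U_{s-1}$ request file $n(s)=n$. The remaining requests are arbitrary. By (15), $n(s)$ is strictly increasing where defined. Thus (13) gives $R_{\mathbf d}\ge\sum_sh_{n(s)}(\mathcal U_s)$. Averaging, and using $\Pr[n(s)=n]=x_{s,n}$, we obtain
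$$\max_{\mathbf d}R_{\mathbf d}\ge\sum_{n,s}x_{s,n}\mathbb E[h_n(\mathcal U_s)]=\sum_n(a_n-a_{n-1})V_n-\sum_{n,s}\frac{x_{s,n}}{\theta_s}\big(P_{n-1}(s)-P_n(s)\big).$$

The files with $a_n>a_{n-1}$ form an initial segment $[N']$. For each of them, let $s_n$ maximize the nonnegative difference $P_{n-1}(s)-P_n(s)$ among the $s$ with $x_{s,n}>0$. Then $s_1\le\dots\le s_{N'}$. By (15) and (14), the subtracted sum is at most
$$\sum_{n\le N'}\big(P_{n-1}(s_n)-P_n(s_n)\big)\le P_0(s_1)\le\sum_k\lambda_kM_k.$$
This proves Lemma 3. ∎

## Appendix E: Proof of Lemma 4

Fix a scheme, and keep the notation of Step 1 of Appendix D. Label files and users so that $w_1\ge\dots\ge w_N$ and $\lambda_1\le\dots\le\lambda_K$. Files of weight zero play no role, so file indices below range over the files of positive weight.

We first spread each weight $w_n$ over the users. We then use this allocation to select some of the random requests. Finally, we charge the information that the selected users hold to their caches.

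**Step 1: Spreading the weights.** Give user $k$ the interval $J_k=(\sum_{l<k}\lambda_l,\sum_{l\le k}\lambda_l]$. Let $f_n=\min\{1,p_n/\lambda_k\}$ on $J_k$, and $f_n=0$ beyond $J_K$. Each $f_n$ is nonincreasing on $(0,\infty)$. For all $z\ge0$, all $\mathcal A$ and all integers $i\ge1$,
$$\sum_{n\in\mathcal A}\Big(w_n-\int_z^\infty f_n\Big)\le i-1+\frac{|\mathcal A|z}{i}.\tag{16}$$
At the endpoints of the $J_k$, this is (7). Between endpoints both sides are affine in $z$, and beyond $J_K$ the left side is constant. In particular, $\int_0^\infty f_n\ge w_n$.

Define
$$\hat f_n=\min\{1,25f_n\},\qquad\bar y_n(x)=\min\{\hat f_n(x),w_n/x\}.$$
Then $\int_0^\infty\bar y_n\ge w_n$. Indeed, either $\bar y_n=\hat f_n\ge f_n$ everywhere, or $\hat f_n(x_0)>w_n/x_0$ for some $x_0$, in which case $\bar y_n\ge w_n/x_0$ on $(0,x_0]$.

Let $\alpha_n\ge0$ be the largest number with $\int_{\alpha_n}^\infty\bar y_n=w_n$. Put
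$$y_n(x)=\bar y_n(x)\mathbf 1\{x>\alpha_n\},\qquad y_{k,n}=\int_{J_k}y_n.$$
Then $\sum_ky_{k,n}=w_n$ and $y_{k,n}\le25p_n$.

**Step 2: Bounding the accumulated weight.** We show that, for $x>0$ and $v=x/w_n$,
$$w_n\sum_{m\le n}y_m(x)\le\begin{cases}2.5+7.5v,&v\le1,\\12-2/v,&v\ge1.\end{cases}\tag{17}$$
Let $\mathcal A=\{m\le n:\alpha_m<x\}$. For $m\in\mathcal A$ we have $\int_x^\infty\bar y_m<w_m$. We claim that
$$\hat f_m\big(z+(e-1)x\big)\le\bar y_m(z)\quad\text{for all }z\ge x.\tag{18}$$
By monotonicity, the left side is at most $\hat f_m(z)$. If it exceeded $w_m/z$, then $\bar y_m(u)\ge w_m/\max\{u,z\}$ for $x\le u\le z+(e-1)x$. This would give
$$\int_x^\infty\bar y_m\ge w_m\Big(1-\frac xz+\ln\Big(1+(e-1)\frac xz\Big)\Big)\ge w_m,$$
since $\ln(1+(e-1)r)\ge r$ on $[0,1]$. This contradiction proves (18).

Put $\mu=\max\{x,w_n\}$, $z^*=\mu+(e-1)x$ and $\eta=24/25$. By (18), $\int_{z^*}^\infty\hat f_m\le w_m$. Also by (18), the set $\{u>z^*:\hat f_m(u)=1\}$ has length $\zeta\le(w_m-\mu)^+$. Elsewhere on $(z^*,\infty)$ we have $f_m=\hat f_m/25$. Hence
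$$w_m-\int_{z^*}^\infty f_m\ge w_m-\zeta-\frac{w_m-\zeta}{25}\ge\eta\min\{w_m,\mu\}.$$

Let $\sigma=\eta\sum_{m\in\mathcal A}\min\{w_m,\mu\}$, so that $\sigma\ge\eta w_n|\mathcal A|$. Let $\gamma=z^*/(\eta w_n)\ge1$. By (16), $\sigma\le i-1+\sigma\gamma/i$. Take $i=\lfloor2\gamma\rfloor>\gamma$. Since $(i-2\gamma)(i-2\gamma+1)\le0$,
$$\sigma\le\frac{i(i-1)}{i-\gamma}\le4\gamma-2.$$
For $m\le n$, we have $y_m(x)\le\min\{1,w_m/x\}=\min\{w_m,\mu\}/\mu$, and $y_m(x)=0$ unless $m\in\mathcal A$. So the left side of (17) is at most
$$\frac{w_n\sigma}{\eta\mu}\le\frac{4z^*}{\eta^2\mu}-\frac{2w_n}{\eta\mu}.$$
Substituting $\mu$ and $z^*$, and using $4/\eta^2<4.35$ and $2/\eta>2$, gives (17).

**Step 3: Selecting requests.** Define
$$r_{k,n}=\frac{y_{k,n}}{25},\qquad c_{k,n}=\sum_{m\le n}r_{k,m},\qquad\pi_{k,n}=\frac{\lambda_k}{w_n},\qquad\nu_{k,n}=\int_{J_k}\min\Big\{\frac1{w_n},\frac1x\Big\}dx.$$
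Then $r_{k,n}\le p_n$, $c_{k,n}\le1$ and $y_{k,n}/w_n\le\nu_{k,n}\le\pi_{k,n}$. By (17), $c_{k,n}\le\pi_{k,n}$. Also by (17), the numbers $\delta_{k,n}=(c_{k,n}+\nu_{k,n}-\pi_{k,n})^+$ satisfy
$$\sum_k\delta_{k,n}\le\int_0^1(0.1+0.3v)\,dv+\int_1^\infty\Big(\frac{0.92}v-0.52\Big)^+dv=0.92\ln\frac{23}{13}-0.15<\frac38.\tag{19}$$

Draw the requests independently from $\mathbf p$. If $d_k=n$, *mark* user $k$ with $n$ with probability $r_{k,n}/p_n$, independently across users. Apply (13), with $\mathcal V_n$ the set of users whose marks are at most $n$.

The event that $k$ is the only user marked with $n$ has probability
$$r_{k,n}\prod_{l\ne k}(1-r_{l,n})\ge\tfrac{24}{25}r_{k,n},$$
because $\sum_lr_{l,n}=w_n/25\le1/25$. Given this event, the users $l\ne k$ belong to $\mathcal V_n$ independently, with probabilities $\tilde c_{l,n}=c_{l,n-1}/(1-r_{l,n})$. Note that $c_{l,n-1}\le\tilde c_{l,n}\le c_{l,n}$.

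We now lower these probabilities so that they fit the memory prices. Put
$$b_{k,n}=\min\{\tilde c_{k,n},\beta_{k,n}\},\qquad\beta_{k,n}=\begin{cases}\dfrac{\pi_{k,n}-\nu_{k,n}}{1-\nu_{k,n}},&\pi_{k,n}<1,\\[2mm]1,&\pi_{k,n}\ge1.\end{cases}$$
The quantities $\tilde c_{k,n}$, $\nu_{k,n}$ and $\pi_{k,n}-\nu_{k,n}$ are nondecreasing in $n$, and hence so is $b_{k,n}$. Moreover,
$$w_nb_{k,n}+(1-b_{k,n})y_{k,n}\le\lambda_k.\tag{20}$$
Indeed, dropping indices, the left side is at most $w\le\lambda$ if $\pi\ge1$. If $\pi<1$, it is at most $w(\nu+\beta(1-\nu))=\lambda$.

Next, we claim that
$$\tilde c\ge(1-\delta)b,\qquad1-\tilde c\ge(1-\delta)(1-b).\tag{21}$$
Only the second inequality in the case $b=\beta<\tilde c$ needs proof. In that case $\pi<1$ and $1-b=(1-\pi)/(1-\nu)$. The claim then follows from $\tilde c\le c$ and
$$(1-c)(1-\nu)=(1-\pi)\big(1-(c+\nu-\pi)\big)+(\pi-c)(\pi-\nu)\ge(1-\pi)(1-\delta).$$

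Let $\mathcal B_n$ contain each user $l$ independently with probability $b_{l,n}$. By (21) and (19), the above conditional law of $\mathcal V_n$ is pointwise at least $\prod_{l\ne k}(1-\delta_{l,n})\ge\frac58$ times the law of $\mathcal B_n\cup\{k\}$. Since $h_n\ge0$ and $\frac{24}{25}\cdot\frac58\cdot\frac1{25}=\frac3{125}$, averaging (13) yields
$$\mathbb E[R_{\mathbf d}]\ge\frac3{125}\sum_{n,k}y_{k,n}\,\mathbb E[h_n(\mathcal B_n\cup\{k\})].\tag{22}$$

**Step 4: Charging the caches.** For $\mathbf b\in[0,1]^K$, let $\mathcal B$ contain each user $k$ independently with probability $b_k$. Define the multilinear function
$$\Psi_n(\mathbf b)=\mathbb E[H(Z_{\mathcal B}|W_{[n]})].$$
We have $\Psi_n(\mathbf 0)=0$. Monotonicity and submodularity of entropy give $\partial_k\Psi_n\ge0$ and $\partial_k\partial_l\Psi_n\le0$. Consider the potential
$$\Phi_n(w,\mathbf b)=w\Psi_n(\mathbf b)+\sum_k(\lambda_k-wb_k)\,\partial_k\Psi_n(\mathbf b).$$
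On the region $w\ge0$, $w\mathbf b\preceq\boldsymbol\lambda$, it is nonnegative and has two monotonicity properties:

- $\partial\Phi_n/\partial w=\Psi_n-\sum_kb_k\partial_k\Psi_n\ge0$, because $t\mapsto\Psi_n(t\mathbf b)$ is concave on $[0,1]$ and vanishes at 0.
- $\partial\Phi_n/\partial b_l=\sum_k(\lambda_k-wb_k)\partial_k\partial_l\Psi_n\le0$.

Write $\mathbf b_n=(b_{k,n})_{k\in\mathcal K}$. By (20), $(w_n,\mathbf b_n)$ lies in this region. Since $w_n$ is nonincreasing and $\mathbf b_n$ is nondecreasing in $n$,
$$\Phi_n(w_{n+1},\mathbf b_{n+1})\le\Phi_n(w_{n+1},\mathbf b_n)\le\Phi_n(w_n,\mathbf b_n).\tag{23}$$
Likewise, $\Phi_0(w_1,\mathbf b_1)\le\Phi_0(w_1,\mathbf 0)=\sum_k\lambda_kH(Z_k)\le\sum_k\lambda_kM_k$.

The function $\Delta_n=\Psi_{n-1}-\Psi_n=V_n-\mathbb E[h_n(\mathcal B)]$ is multilinear, with $\partial_k\Delta_n\ge0$. Using (20) and $\sum_ky_{k,n}=w_n$, we get
$$\begin{aligned}\Phi_{n-1}(w_n,\mathbf b_n)-\Phi_n(w_n,\mathbf b_n)&\ge\sum_ky_{k,n}\big(\Delta_n(\mathbf b_n)+(1-b_{k,n})\partial_k\Delta_n(\mathbf b_n)\big)\\&=w_nV_n-\sum_ky_{k,n}\mathbb E[h_n(\mathcal B_n\cup\{k\})].\end{aligned}$$
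By (23), the left sides sum over $n$ to at most $\sum_k\lambda_kM_k$. Hence the double sum in (22) is at least $D(\mathbf w,\boldsymbol\lambda)$, which proves Lemma 4. ∎
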